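# Sharp Superlinear Rates of Proximal Quasi-Newton for $\ell_1$-regularized $M$-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal BFGS method for $\ell_1$-regularized $M$-estimators whose loss is flat along a fixed subspace. Zhong, Yen, Dhillon and Ravikumar showed that its contraction factors tend to zero, provided all the BFGS matrices vanish on that subspace and are uniformly well conditioned on its complement. We show that the factors are in fact *summable*, with a hypothesis on the initial matrix only. The error is therefore $(o(1)/t)^t$, which doubles the exponent of the usual BFGS bound $(C/t)^{t/2}$. We then allow any positive definite initial matrix, such as the identity. The iterates always converge at rate $(C/t)^{t/2}$, and at rate $(C\log t/t)^t$ when the minimizer is unique. Neither result needs strong convexity or strict complementarity. Finally, we construct a lasso problem in six variables, with a unique minimizer, on which the error is at least $(c/t)^t$. The worst-case rate for problems with a unique minimizer is thus $t^{-(1+o(1))t}$.

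## 1 Introduction

Many sparse statistical models are fitted by solving

$$\min_{w\in\mathbb R^d} f(w):=\lambda\|w\|_1+\ell(w),\tag{1}$$

with $\lambda>0$ and a smooth convex loss $\ell$. When each gradient is costly, as in Conditional Random Fields (CRFs), the proximal quasi-Newton method (Prox-QN) is attractive because it obtains curvature information from gradients it has already computed. Its standard analysis [3] assumes strong convexity, which fails for redundant features and in high dimension.

Zhong et al. [1] replaced strong convexity by the Constant Nullspace Strong Convexity (CNSC) condition of [2]. Their main theorem gives q-superlinear convergence of the component of the iterate orthogonal to the null space. It leaves two questions open. The first is how fast the method converges, since the theorem gives no rate. The second is whether the result applies to the usual initialization. The theorem requires every BFGS matrix to have the same null space as the Hessian. An implementation, including the one in [1], starts from the identity, so this hypothesis fails whenever the null space is nontrivial.

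Later work has produced explicit rates in other settings. For BFGS on smooth strongly convex problems, the bounds in [6, 7, 8] amount to $(C/t)^{t/2}$ for the distance to the solution. For nonsmooth composite problems without strong convexity, the best explicit quasi-Newton rate we know is $(C/\sqrt t)^{t/2}$, for a cubic-regularized SR1 method [10]. Lee and Wright [13] have shown that the Dennis–Moré criterion, the usual route to superlinear convergence, can be insufficient at degenerate solutions.

We answer both questions for the unmodified BFGS update and an arbitrary starting point. Our contributions are threefold.

(a) In the setting of [1], under weaker assumptions, we prove that the contraction factors are summable.

(b) For any positive definite initial matrix we prove the rate $(C/t)^{t/2}$ in general, and $(C\log t/t)^t$ for a class of runs that includes all problems with a unique minimizer.

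(c) We prove a lower bound $(c/t)^t$ for the identity initialization, so the exponent in the second rate is optimal.

## 2 Proximal Quasi-Newton Method

Let $g_t=\nabla\ell(w_t)$ and let $B_t\succeq0$ be the current Hessian approximation. The search direction is

$$p_t\in\operatorname*{argmin}_p\ g_t^Tp+\tfrac12p^TB_tp+\lambda\|w_t+p\|_1.\tag{2}$$

Fix $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. The method sets $w_{t+1}=w_t+\alpha_tp_t$, where $\alpha_t$ is the first of $1,\beta,\beta^2,\dots$ that passes the Armijo test

$$f(w_t+\alpha p_t)\le f(w_t)+\sigma\alpha\Delta_t,\qquad \Delta_t=g_t^Tp_t+\lambda\big(\|w_t+p_t\|_1-\|w_t\|_1\big).$$

### 2.1 BFGS update formula

Put $s_t=w_{t+1}-w_t$ and $y_t=g_{t+1}-g_t$. If $y_t^Ts_t>0$, then $B_{t+1}=\mathrm{BFGS}(B_t,s_t,y_t)$, where

$$\mathrm{BFGS}(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.\tag{3}$$

Otherwise $B_{t+1}=B_t$. For $B\succ0$ the updated matrix $B_+$ is positive definite, and we have the standard identities [20]

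$$B_+^{-1}=\Big(I-\frac{sy^T}{y^Ts}\Big)B^{-1}\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts},\qquad \det B_+=\frac{y^Ts}{s^TBs}\det B.\tag{4}$$

## 3 Convergence Analysis

As in Theorem 1 of [1], we consider the full-memory method with exact inner solutions and no shrinking. We need only a local form of CNSC.

**Definition 1 (Local CNSC).** Let the orthonormal columns of $U$ span a subspace $\mathcal T$, and let $\mathcal N=\mathcal T^\perp$. The loss is *locally CNSC* if $\ell(w)=\hat\ell(U^Tw)$, where $\hat\ell$ is bounded below and $\nabla^2\hat\ell$ is locally Lipschitz and positive definite at every point. A matrix $B\succeq0$ is *matched* if its null space is $\mathcal N$.

We assume throughout that $\ell$ is locally CNSC and that no iterate is a minimizer, since otherwise the method terminates. The point $w_0$ is arbitrary. Because $\hat\ell$ is strictly convex, all minimizers $w^*$ share the same $z^*=U^Tw^*$ and $g^*=\nabla\ell(w^*)$. Write

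$$z_t=U^Tw_t,\qquad q_t=\frac{\|z_{t+1}-z^*\|}{\|z_t-z^*\|},\qquad \mathcal E=\{i:|g_i^*|=\lambda\}.$$

Let $I^+$ be the set of coordinates that are nonzero in infinitely many iterates. Let $I^-\subseteq I^+$ be the set of those that are nonzero in all but finitely many. The letters $C,c$ denote positive constants that may depend on the problem and the run, but not on $t$.

**Theorem 1 (Summable Contraction Factors).** *Suppose that either*

*(i) $B_0$ is matched, or*

*(ii) $B_0\succ0$, and every vector of $\mathcal N$ supported in $I^+$ is supported in $I^-$.*

*Then there is a $t_0$ such that $\alpha_t=1$ for $t\ge t_0$, and*

$$\sum_{t\ge t_0}q_t<\infty,\qquad \lim_{t\to\infty}t\,\|z_t-z^*\|^{1/t}=0.$$

The hypotheses of Theorem 1 in [1] imply (i), and its conclusion is $q_t\to0$. The uniform bounds on $B_t$ and the unit steps, which are assumed there, are proved here. In Theorems 1 and 2 the restriction $\sigma<1/2$ serves only to obtain unit steps, so it can be dropped if they are assumed.

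We will show that $I^+\subseteq\mathcal E$ and that the iterates converge when $B_0\succ0$. The support condition in (ii) therefore holds in each of the following cases:

- The support of $w_t$ is eventually constant.
- The limit satisfies strict complementarity, that is, its support is $\mathcal E$.
- No nonzero vector of $\mathcal N$ is supported in $\mathcal E$. This covers every lasso problem whose design columns are in general position [16].

**Theorem 2 (Arbitrary Positive Definite Initialization).** *Let $B_0\succ0$. Then $\alpha_t=1$ for large $t$, and $w_t$ converges to a minimizer $w^*$.*

*(a) For all $t\ge2$, $\ \|w_t-w^*\|\le(C/t)^{t/2}$.*

*(b) If every minimizer supported in $I^+$ is supported in $I^-$, then for all $t\ge2$,*

$$\|w_t-w^*\|\le\Big(\frac{C\log t}{t}\Big)^t.$$

*The condition in (b) holds if the minimizer is unique, and more generally if $w^*$ lies in the relative interior of the solution set.*

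In both theorems $f(w_t)-f(w^*)\le C\|z_t-z^*\|^2$ for large $t$, so the objective converges at the square of these rates.

The proofs are in Appendix A. The classical analysis bounds the next step by the norm of the secant residual $B_ts_t-y_t$, which gives square-summable factors. We use only the component of the residual along the *next* step, and show that this component is of second order. To handle the null space, we split $B_t$ exactly into a BFGS matrix on $\mathcal T$ and a remainder with an explicit recursion.

**Theorem 3 (Matching Lower Bound).** *For every $\beta\in(0,1)$ and $\sigma\in(0,1/2)$ there are a lasso problem in $\mathbb R^6$, with a design of rank four and a unique minimizer, and a point $w_0$ with the following property. For the run with $B_0=I$, there is a $T>0$ such that for all $t\ge3$ the support of $w_t$ is $\{t\bmod 6\}$ and*

$$\frac2{t+T}\le q_t\le\frac4{t+T}.$$

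*In particular $\sum_tq_t=\infty$ and $\|w_t-w^*\|\ge\|z_t-z^*\|\ge(c/t)^t$.*

The construction is in Appendix B. It shows that Theorem 2(b) is optimal up to the logarithm in the base, even for quadratic losses, and that the support condition in Theorem 1(ii) cannot be removed. It also shows that the initialization affects the asymptotic rate: on the same problem, a matched $B_0$ terminates or gives summable factors.

Two questions remain open. For runs outside Theorem 2(b), which require multiple minimizers, we do not know whether the exponent $t/2$ can be raised to $t$. For runs outside Theorem 1, our bounds give r-superlinear convergence, and we do not claim that $q_t\to0$.

## 4 Application to Conditional Random Fields with $\ell_1$ Penalty

Given a finite label set $\mathcal Y$, a feature map $\phi$ and data $(x^{(i)},y^{(i)})$, the CRF loss is

$$\ell(w)=\sum_{i=1}^N\Big(\log\sum_{y\in\mathcal Y}e^{\langle w,\phi(y,x^{(i)})\rangle}-\langle w,\phi(y^{(i)},x^{(i)})\rangle\Big).$$

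Its gradient is bounded, so its curvature on a nonzero $\mathcal T$ has no positive lower bound valid on all of $\mathbb R^d$. This is the reason for the local form of Definition 1. The null space below was identified in [1].

**Proposition 1.** *The CRF loss is locally CNSC with*

$$\mathcal N=\{v:\ \text{for each } i,\ \langle v,\phi(y,x^{(i)})\rangle\text{ does not depend on }y\}.$$

The proof is in Appendix C. Consequently Theorem 2 applies to every $\ell_1$-regularized CRF started from the identity matrix, with no knowledge of $\mathcal N$.

## 5 Related Methods

**BFGS for smooth problems.** Superlinear convergence is classically derived from the criterion of Dennis and Moré [4]. Explicit rates were obtained locally in [6, 7] and globally in [8]. The bound $(C/t)^t$ in [8] concerns function values, and corresponds to $(C/t)^{t/2}$ in distance. These works give explicit constants, which we do not. Faster rates are known for smooth strongly convex problems with exact line searches or with curvature pairs chosen using Hessian information; see [14] and its references.

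**Proximal BFGS.** The closest results are those of [3] and [1], neither of which gives a rate for the superlinear phase. We take the reduction to $\mathcal T$ from [1, 2]. Approximations that share a known null space with the Hessian also appear in partitioned quasi-Newton methods [17].

**Regularized proximal SR1.** Wang, Fadili and Ochs prove the rate $(C/\sqrt t)^{t/2}$ for composite problems under strong convexity [9], and for the subgradient norm under a Kurdyka–Łojasiewicz inequality with exponent $1/2$ [10]. They obtain $(C/t)^{t/2}$ in a smooth case. Their problem class is wider than ours, and their methods add a regularization term to the model.

**Proximal Newton method.** Superlinear or quadratic convergence without strong convexity is proved in [2, 11, 12, 13]. These results use the Hessian, or an approximation whose error tends to zero in norm. BFGS matrices need not have this property.

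**Sources of the techniques.** Lemma 4 uses the potential and counting argument of Byrd and Nocedal [5], and a face identification argument in the style of [18]. Lemma 5 is related to the trace potentials used for SR1 in [9, 10], although we take the trace of a two-sided majorant of the error. The determinant bound in Lemma 7 is familiar from online learning [19].

# APPENDIX

## A Convergence Proof

We first split the BFGS matrices into two parts (A.1) and prove linear convergence (A.2). We then bound the contribution of each part to the contraction factor (A.3, A.4) and combine the bounds (A.5). Throughout, $B_0$ is matched or positive definite, and $\|v\|_M^2=v^TMv$ for $M\succeq0$.

We use **Hoffman's lemma** [15]: for fixed matrices $M_1,M_2$ there is a $\kappa$ such that, whenever the system $M_1v=b_1$, $M_2v\le b_2$ is feasible, every $w$ lies within distance $\kappa(\|M_1w-b_1\|+\|(M_2w-b_2)_+\|)$ of a solution. The constant does not depend on $b_1,b_2$.

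### A.1 The problem and the update in the reduced space

**Normalization.** Let $A=\nabla^2\hat\ell(z^*)^{1/2}U^T$, so that $\ker A=\mathcal N$. Write $\ell(w)=\tilde\ell(Aw)$ and $x^*=Aw^*$. Then $\nabla^2\tilde\ell(x^*)=I$. The set $\mathcal L=\{w:f(w)\le f(w_0)\}$ is compact and convex. On $A\mathcal L$ the Hessian of $\tilde\ell$ is Lipschitz and at least $mI$ for some $m>0$.

Let $W^*$ be the solution set, $\delta(w)=f(w)-\min f$, and $\delta_t=\delta(w_t)$. Since $\|g^*\|_\infty\le\lambda$, the function $\pi(w)=\lambda\|w\|_1+g^{*T}w$ is nonnegative. Its zero set is the cone

$$\mathcal K=\{w:\ w_i=0\text{ for }i\notin\mathcal E,\quad g_i^*w_i\le0\text{ for }i\in\mathcal E\},$$

which contains $W^*$. Therefore

$$\delta(w)=\big[\tilde\ell(Aw)-\tilde\ell(x^*)-\nabla\tilde\ell(x^*)^T(Aw-x^*)\big]+\pi(w).\tag{5}$$

In particular, $W^*=\{w\in\mathcal K:Aw=x^*\}$.

**Lemma 1 (Error Bound).** *For $w\in\mathcal L$, $\ \|Aw-x^*\|+\operatorname{dist}(w,W^*)\le C\sqrt{\delta(w)}$.*

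*Proof.* The bracket in (5) is at least $\frac m2\|Aw-x^*\|^2$. The violation of the constraints defining $\mathcal K$ is at most $C\pi(w)\le C\delta(w)\le C\sqrt{\delta_0\delta(w)}$. Now apply Hoffman's lemma to $W^*$. ∎

It follows that

$$\epsilon_t:=\max\{\|\nabla^2\tilde\ell(Aw)-I\|:f(w)\le f(w_t)\}\le C\sqrt{\delta_t}.$$

Let $\hat s_t=As_t$, and let $J_t$ be the average of $\nabla^2\tilde\ell$ over $[Aw_t,Aw_{t+1}]$. Then

$$y_t=A^T\hat y_t,\quad \hat y_t=J_t\hat s_t,\quad J_t\succeq mI,\quad\|J_t-I\|\le\epsilon_t.$$

So the matrix is updated exactly when $\hat s_t\ne0$, and we call such an iteration an *update*. At an update, $\|\hat y_t\|^2/\hat y_t^T\hat s_t\le1+\epsilon_t$.

**Lemma 2 (Splitting the BFGS Update).** *Let $B=D+F^TG^{-1}F$ with $D\succeq0$ and $G\succ0$. If $s^TDs>0$ and $y^Ts>0$, then*

$$\mathrm{BFGS}(B,s,y)=\mathrm{BFGS}(D,s,y)+F_+^TG_+^{-1}F_+,$$

*where*

$$r=\frac{Fs}{\|s\|_D},\qquad F_+=F-\frac{r\,s^TD}{\|s\|_D},\qquad G_+=G+rr^T.\tag{6}$$

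*Proof.* The quadratic form of $\mathrm{BFGS}(B,s,y)$ at $v$ equals $\min_\tau\|v+\tau s\|_B^2+(y^Tv)^2/y^Ts$. Put $v'=v-s\,(s^TDv)/s^TDs$. Then $s^TDv'=0$ and $Fv'=F_+v$, so

$$\min_\tau\|v+\tau s\|_B^2=\|v'\|_D^2+\min_\tau\big\{\tau^2+\|F_+v+\tau r\|_{G^{-1}}^2\big\}.$$

The first term is $\min_\tau\|v+\tau s\|_D^2$. By the Sherman–Morrison formula, the second is $\|F_+v\|^2_{G_+^{-1}}$. ∎

**The splitting along a run.** Suppose $B_0\succ0$ and $\mathcal N\ne\{0\}$. Let $Z$ be an orthonormal basis of $\mathcal N$, and put $G_0=(Z^TB_0Z)^{-1}$ and $F_0=G_0Z^TB_0$. The matrix $B_0-F_0^TG_0^{-1}F_0$ has quadratic form $\min_{\nu\in\mathcal N}\|v+\nu\|_{B_0}^2$. It is thus matched, and equals $A^T\hat B_0A$ for some $\hat B_0\succ0$. By Lemma 2,

$$B_t=D_t+E_t,\qquad D_t=A^T\hat B_tA,\qquad E_t=F_t^TG_t^{-1}F_t.\tag{7}$$

At each update, $\hat B_{t+1}=\mathrm{BFGS}(\hat B_t,\hat s_t,\hat y_t)$, and $F_t,G_t$ follow (6). The matrices $D_t,E_t$ do not depend on the choice of $Z$.

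Let $A^+$ be the pseudoinverse of $A$. Since $F_tZ=I$ for all $t$,

$$\begin{bmatrix}A\\F_t\end{bmatrix}\begin{bmatrix}A^+&Z\end{bmatrix}=\begin{bmatrix}I&0\\F_tA^+&I\end{bmatrix}.$$

Hence the first factor is invertible and has constant determinant. With (7), this gives

$$AB_t^{-1}A^T=\hat B_t^{-1},\qquad Z^TB_tZ=G_t^{-1},\qquad \det B_t=\text{const}\cdot\frac{\det\hat B_t}{\det G_t}.\tag{8}$$

At an update define $\theta_t=\|s_t\|_{E_t}/\|s_t\|_{D_t}$, so that $\theta_t^2=r_t^TG_t^{-1}r_t$. Then

$$\det G_{t+1}=(1+\theta_t^2)\det G_t,\qquad G_{t+1}\preceq(1+\theta_t^2)G_t.\tag{9}$$

Since $F_tv=F_{t+1}v+r_t\,s_t^TD_tv/\|s_t\|_{D_t}$, we obtain

$$\|v\|_{E_t}\le\sqrt{1+\theta_t^2}\,\|v\|_{E_{t+1}}+\theta_t\|v\|_{D_t}\qquad\text{for all }v.\tag{10}$$

If $B_0$ is matched, which includes the case $\mathcal N=\{0\}$, then $B_t=D_t$. We set $E_t=0$ and $\theta_t=0$, and (10) remains true.

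### A.2 Global linear convergence

At an update, write

$$u_t=\frac{\hat s_t}{\|\hat s_t\|},\qquad b_t=u_t^T\hat B_tu_t,\qquad\chi_t=\frac{\|B_ts_t\|^2}{s_t^TB_ts_t}.$$

Problem (2) has a solution even for matched $B_t$: its quadratic part is bounded below because $g_t\in\mathcal T$, and the penalty is coercive. Its optimality condition is $-g_t-B_tp_t\in\lambda\partial\|\cdot\|_1(w_t+p_t)$, that is,

$$\lambda\|v\|_1\ge\lambda\|w_t+p_t\|_1-(g_t+B_tp_t)^T(v-w_t-p_t)\qquad\text{for all }v.\tag{11}$$

**Lemma 3 (One Iteration).** *We have $\Delta_t<0$ and $\|p_t\|_{B_t}^2\le|\Delta_t|$. If $t$ is not an update, then $\alpha_t=1$. If $t$ is an update, then*

$$\delta_t\le C(1+\chi_t)|\Delta_t|.\tag{12}$$

*In that case either $\alpha_t=1$, or $\kappa_t:=2(1-\sigma)b_t/(1+\epsilon_t)$ satisfies $\kappa_t<1$ and $\alpha_t\ge\beta\kappa_t$.*

*Proof.* Taking $v=w_t$ in (11) gives $\Delta_t\le-\|p_t\|_{B_t}^2$. Next take for $v$ the minimizer nearest to $w_t$, and add the inequality $\ell(v)\ge\ell(w_t)+g_t^T(v-w_t)$. This gives

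$$\delta_t\le|\Delta_t|+\|B_tp_t\|\operatorname{dist}(w_t,W^*).$$

If $\Delta_t=0$, then $B_tp_t=0$ and so $\delta_t=0$, which is excluded. At an update, Lemma 1 turns the last display into $\delta_t\le|\Delta_t|+C\sqrt{\chi_t|\Delta_t|\delta_t}$, and (12) follows.

The function $\alpha\mapsto f(w_t+\alpha p_t)-f(w_t)-\sigma\alpha\Delta_t$ is convex, vanishes at $0$, and is negative for small $\alpha>0$. If the unit step is rejected, this function has a unique root $\bar\alpha\in(0,1)$, and $\alpha_t\ge\beta\bar\alpha$. The segment from $w_t$ to $w_t+\bar\alpha p_t$ lies in $\{f\le f(w_t)\}$, so

$$0\le(1-\sigma)\bar\alpha\Delta_t+\tfrac12(1+\epsilon_t)\bar\alpha^2\|Ap_t\|^2.$$

This forces $Ap_t\ne0$. Since $|\Delta_t|\ge b_t\|Ap_t\|^2$, it also gives $\bar\alpha\ge\kappa_t$. ∎

**Lemma 4 (Linear Convergence and Identification).** *We have $\sum_t\sqrt{\delta_t}<\infty$, $\sum_t\epsilon_t<\infty$ and $cI\preceq\hat B_t\preceq CI$. There is a $t_0\ge2$ such that every $t\ge t_0$ is an update with $\alpha_t=1$, $w_t\in\mathcal K$, $z_t\ne z^*$, and*

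$$\operatorname{tr}B_t+\sum_{j=t_0}^{t}\chi_j\le Ct.\tag{13}$$

*Proof.* Suppose there are only finitely many updates. Then eventually $g_t$ and $B_t$ are constant and $\alpha_t=1$. The Armijo test gives $\Delta_t\to0$, so $B_tp_t\to0$. But $-B_tp_t\in\partial f(w_{t+1})$, and these subdifferentials range over finitely many closed sets. One of them must contain $0$, a contradiction. Hence the number $k_t$ of updates before iteration $t$ tends to infinity.

Taking traces in (3) and summing over the updates $j<t$ gives

$$\operatorname{tr}B_t+\sum_j\chi_j\le\operatorname{tr}B_0+Ck_t.\tag{14}$$

Let $\Psi_t=\operatorname{tr}\hat B_t-\log\det\hat B_t\ge0$ and $\varphi(b)=b-1-\log b\ge0$. At an update, (3) and (4) give

$$\Psi_{t+1}-\Psi_t=\frac{\|\hat y_t\|^2}{\hat y_t^T\hat s_t}-\frac{\|\hat B_tu_t\|^2}{b_t}-\log(u_t^TJ_tu_t)+\log b_t\le(1+m^{-1})\epsilon_t-\varphi(b_t).\tag{15}$$

As $\epsilon_t$ is bounded, the sum of $\chi_j+\varphi(b_j)$ over the first $k$ updates is at most $Ck$. At least half of these updates therefore have $\chi_j+\varphi(b_j)\le2C$. For them $b_j\ge c$, so Lemma 3 gives $\alpha_j\ge c$ and $\delta_{j+1}\le(1-c)\delta_j$. Since $\delta_t$ decreases at every iteration,

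$$\delta_t\le\delta_0(1-c)^{k_t/2}.\tag{16}$$

Thus $\epsilon_t$ is summable over the updates. By (15), $\Psi_t$ is bounded, which bounds the eigenvalues of $\hat B_t$ above and away from zero. Also $\varphi(b_t)$ is summable over the updates, so $b_t\to1$ and $\kappa_t\to2(1-\sigma)>1$ along them. By Lemma 3, $\alpha_t=1$ for all large $t$.

For such $t$, the Armijo test, (14) and (16) give

$$\|B_ts_t\|^2\le\|B_t\|\,|\Delta_t|\le C(1+k_t)\delta_t\to0.$$

Hence $g_t+B_ts_t\to g^*$. Whenever $w_{t+1,i}\ne0$, the $i$-th entry of $g_t+B_ts_t$ is $-\lambda\operatorname{sign}(w_{t+1,i})$. For large $t$ this is possible only if that value equals $g_i^*$. Thus $w_t\in\mathcal K$ for all large $t$.

By (5), on $\mathcal K$ the objective depends only on $Aw$. Since $\delta_t>\delta_{t+1}>0$, all large $t$ have $\hat s_t\ne0$ and $z_t\ne z^*$. So $t-k_t$ is bounded, and the remaining claims follow from (14) and (16). ∎

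From now on $t\ge t_0$, so that $s_t=p_t$ and

$$c\|\hat s_t\|^2\le\|s_t\|_{B_t}^2\le|\Delta_t|\le\delta_t/\sigma.\tag{17}$$

Moreover, (5) gives $\delta_t\le C\|z_t-z^*\|^2$, as claimed after Theorem 2.

### A.3 A summable Dennis–Moré criterion

**Lemma 5.** *The numbers $a_t=|b_t-1|+|u_{t+1}^T(\hat B_t-J_t)u_t|$ are summable.*

*Proof.* Let $X_t=\hat B_t^{-1}-I$ and $P_t=I-u_tu_t^T$. By (4) and the bounds on $\hat B_t$ and $J_t$,

$$X_{t+1}=P_tX_tP_t+R_t,\qquad R_t=R_t^T,\qquad\|R_t\|\le C\epsilon_t.$$

Define $V_{t_0}=\|X_{t_0}\|I$ and $V_{t+1}=P_tV_tP_t+\|R_t\|I$. By induction, $-V_t\preceq X_t\preceq V_t$. With $v_t=u_t^TV_tu_t$ we have

$$\operatorname{tr}V_{t+1}\le\operatorname{tr}V_t-v_t+C\epsilon_t.$$

Hence $V_t$ is bounded and $\sum_t v_t<\infty$.

Write $X_t=\frac12(V_t+X_t)-\frac12(V_t-X_t)$. Both terms are positive semidefinite, so Cauchy–Schwarz gives $|\xi^TX_t\eta|\le\|\xi\|_{V_t}\|\eta\|_{V_t}$. In particular, $\|X_t\eta\|\le C\|\eta\|_{V_t}$. The identity $\hat B_t-I=-X_t+X_t\hat B_tX_t$ then yields

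$$|\xi^T(\hat B_t-I)\eta|\le C\|\xi\|_{V_t}\|\eta\|_{V_t}\qquad\text{for all }\xi,\eta.$$

Taking $\xi=\eta=u_t$ gives $|b_t-1|\le Cv_t$. Next, since $P_tV_tP_t\preceq V_{t+1}$,

$$\|u_{t+1}\|_{V_t}\le\|P_tu_{t+1}\|_{V_t}+\|u_t\|_{V_t}\le\sqrt{v_{t+1}}+\sqrt{v_t}.$$

Taking $\xi=u_{t+1}$ and $\eta=u_t$, we conclude that $a_t\le C(v_t+v_{t+1})+\epsilon_t$. ∎

**Lemma 6 (Contraction).** *Let $\omega_t=a_t+\min\{1,\theta_t^2\}+\min\{1,\theta_{t+1}^2\}$. Then*

$$\delta_{t+1}\le C(1+\chi_{t+1})\,\omega_t^2\,\delta_t.\tag{18}$$

*If $\theta_t,\theta_{t+1}\le1$, then also $\|\hat s_{t+1}\|\le C\omega_t\|\hat s_t\|$.*

*Proof.* If $\theta_t>1$ or $\theta_{t+1}>1$, then $\omega_t\ge1$ and (18) follows from $\delta_{t+1}\le\delta_t$. Assume both are at most $1$. Taking $v=w_{t+2}$ in (11) gives

$$|\Delta_{t+1}|\le s_{t+1}^T(B_ts_t-y_t)=\hat s_{t+1}^T(\hat B_t-J_t)\hat s_t+s_{t+1}^TE_ts_t.$$

We have $\|s_t\|_{E_t}\le C\theta_t\|\hat s_t\|$. By (10), $\|s_{t+1}\|_{E_t}\le C(\theta_{t+1}+\theta_t)\|\hat s_{t+1}\|$. Together with (17), these give

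$$c\|\hat s_{t+1}\|^2\le|\Delta_{t+1}|\le C\omega_t\|\hat s_t\|\,\|\hat s_{t+1}\|.$$

Hence $\|\hat s_{t+1}\|\le C\omega_t\|\hat s_t\|$ and $|\Delta_{t+1}|\le C\omega_t^2\|\hat s_t\|^2\le C\omega_t^2\delta_t$. Now apply (12) at iteration $t+1$. ∎

### A.4 The null space terms

**Lemma 7.** *Let $B_0\succ0$.*

*(a) For every run, $\sum_{j=t_0}^t\theta_j^2\le C\sqrt t$.*

*(b) Under the condition of Theorem 2(b), $\sum_{j=t_0}^t\log(1+\theta_j^2)\le C\log t$.*

*(c) Under condition (ii) of Theorem 1, $\sum_{j\ge t_0}\theta_j^2<\infty$.*

*Proof.* We may assume $\mathcal N\ne\{0\}$.

**Part (a).** The system $v\in\mathcal K$, $Av=Aw_{j+1}$ is feasible, and $w_j\in\mathcal K$. By Hoffman's lemma it has a solution $v=w_j+s'$ with $\|s'\|\le C\|\hat s_j\|$. Since $v-w_{j+1}\in\mathcal N$ and $\pi$ vanishes on $\mathcal K$, we have $\|v\|_1=\|w_{j+1}\|_1$ and $g_j^T(v-w_{j+1})=0$. Thus (11) reduces to

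$$\|s_j\|_{B_j}^2\le s_j^TB_js'.$$

Substituting $s'=A^+\hat s_j+ZZ^Ts'$, we obtain

$$\frac{\|s_j\|_{B_j}}{\|\hat s_j\|}\le\frac{\|(A^+)^TB_js_j\|}{\|s_j\|_{B_j}}+C\,\frac{\|Z^TB_js_j\|}{\|s_j\|_{B_j}}.\tag{19}$$

Let $n=t-t_0+1$, and let sums run over $t_0\le j\le t$. We have $(A^+)^Ty_j=\hat y_j$ and $Z^Ty_j=0$. Telescoping the traces of $(A^+)^TB_jA^+$ and $Z^TB_jZ$ in (3) gives

$$\sum_j\frac{\|(A^+)^TB_js_j\|^2}{\|s_j\|_{B_j}^2}\le C+\sum_j(1+\epsilon_j)\le n+C,\qquad\sum_j\frac{\|Z^TB_js_j\|^2}{\|s_j\|_{B_j}^2}\le C.$$

The square of the left side of (19) is $b_j(1+\theta_j^2)$. By Minkowski's inequality,

$$\sum_jb_j(1+\theta_j^2)\le(\sqrt{n+C}+C)^2\le n+C\sqrt n.$$

Lemma 5 gives $\sum_jb_j\ge n-C$, and $b_j\ge c$. This proves (a).

**A common bound for (b) and (c).** Increase $t_0$ so that $I^-\subseteq\operatorname{supp}w_t\subseteq I^+$ for $t\ge t_0$. This affects only finitely many terms. Let

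$$\mathcal S=\{\nu\in\mathcal N:\operatorname{supp}\nu\subseteq I^-\}.$$

For $i\in I^-$, optimality in (2) and $w_{t+1}\in\mathcal K$ give $(g_t+B_ts_t)_i=g_i^*$. Since $g_t-g^*\perp\mathcal N$, it follows that $B_ts_t\perp\mathcal S$.

Choose $Z=[Z_1\ Z_2]$ so that $Z_2$ spans $\mathcal S$, and let $G_t'$ be the diagonal block of $G_t$ belonging to $Z_1$. The vector $G_t^{-1}r_t=Z^TB_ts_t/\|s_t\|_{D_t}$ has the form $(h,0)$. If $Z_1$ is empty, then $\theta_t=0$ and we are done. Otherwise the first block of $r_t$ is $r_t'=G_t'h$, and

$$\theta_t^2=r_t'^T(G_t')^{-1}r_t',\qquad G_{t+1}'=G_t'+r_t'r_t'^T.$$

So $\det G_{t+1}'=(1+\theta_t^2)\det G_t'$. Put $H_t=B_t^{-1}$. Since $G_t=(Z^TB_tZ)^{-1}\preceq Z^TH_tZ$,

$$\sum_{j=t_0}^t\log(1+\theta_j^2)\le C+\log\det(Z_1^TH_{t+1}Z_1).\tag{20}$$

It remains to bound $\|\xi\|_{H_t}$ for each column $\xi$ of $Z_1$. Note that $\xi\perp\mathcal S$. For any vector $\eta$, (4) gives

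$$\|\eta\|_{H_{t+1}}^2=\Big\|\eta-\frac{\eta^Ts_t}{y_t^Ts_t}\,y_t\Big\|_{H_t}^2+\frac{(\eta^Ts_t)^2}{y_t^Ts_t}.$$

Here $y_t^Ts_t\ge m\|\hat s_t\|^2$, and $\|y_t\|_{H_t}\le C\|\hat s_t\|$ by (8). Hence

$$\|\eta\|_{H_{t+1}}\le\|\eta\|_{H_t}+C\,\frac{|\eta^Ts_t|}{\|\hat s_t\|}.\tag{21}$$

**Part (b).** The minimizers supported in $I^+$ form a polyhedron, which is nonempty because it contains every cluster point of the iterates. By hypothesis, any two of its points differ by a vector of $\mathcal S$, so $\xi^Tw$ is constant on it. By Hoffman's lemma, $w_t$ lies within $C\|Aw_t-x^*\|\le C\sqrt{\delta_t}$ of this polyhedron. Therefore $|\xi^Ts_t|\le C\sqrt{\delta_t}$.

Since $w_t,w_{t+1}\in\mathcal K$, we have $|\Delta_t|=|(g_t-g^*)^Ts_t|\le C\sqrt{\delta_t}\,\|\hat s_t\|$. With (12), this gives $\sqrt{\delta_t}\le C(1+\chi_t)\|\hat s_t\|$. By (21) and (13),

$$\|\xi\|_{H_{t+1}}\le C+C\sum_{j=t_0}^t(1+\chi_j)\le Ct,$$

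and (20) proves (b).

**Part (c).** Now $\mathcal S$ is the intersection of $\mathcal N$ with the coordinate subspace of $I^+$. Taking orthogonal complements, we can write $\xi=A^T\hat\xi+\eta$, where $\eta$ vanishes on $I^+$. By (8), $\|A^T\hat\xi\|_{H_t}$ is bounded. Since $\eta^Ts_t=0$, (21) shows that $\|\eta\|_{H_t}$ is bounded too. So the right side of (20) is bounded, and (c) follows. ∎

### A.5 Superlinear convergence

**Proof of Theorem 1.** Unit steps were established in Lemma 4. We have $\theta_t=0$ in case (i), and $\sum\theta_t^2<\infty$ in case (ii) by Lemma 7(c). By Lemma 5, $\sum\omega_t<\infty$.

For large $t$, Lemma 6 gives $\|\hat s_{t+1}\|/\|\hat s_t\|\le C\omega_t\to0$. Hence $x^*-Aw_t=\sum_{j\ge t}\hat s_j$ has norm $(1+o(1))\|\hat s_t\|$. The quantities $\|Aw_t-x^*\|$ and $\|z_t-z^*\|$ agree up to constant factors. So $q_t\le C\omega_t$ for large $t$, and $\sum q_t<\infty$.

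Given $\varepsilon>0$, choose $t_1$ with $\sum_{j\ge t_1}q_j\le\varepsilon$. The arithmetic-geometric mean inequality gives

$$\|z_t-z^*\|\le\|z_{t_1}-z^*\|\Big(\frac{\varepsilon}{t-t_1}\Big)^{t-t_1}.$$

Thus $\limsup_t t\|z_t-z^*\|^{1/t}\le\varepsilon$. ∎

**Proof of Theorem 2.** Let $\Omega_t=\sqrt t$ in case (a) and $\Omega_t=\log t$ in case (b). Since $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$, Lemmas 5 and 7 give $\sum_{j=t_0}^{t-1}\omega_j\le C\Omega_t$.

Put $n=t-t_0$. Multiply (18) over $t_0\le j<t$, and use the arithmetic-geometric mean inequality and (13). For $t\ge2t_0$,

$$\delta_t\le\delta_{t_0}C^n\Big(\frac1n\sum_j(1+\chi_{j+1})\Big)^n\Big(\frac1n\sum_j\omega_j\Big)^{2n}\le\Big(\frac{C\Omega_t}{t}\Big)^{2t}.$$

In the last step a factor of at most $t^{2t_0}$ was absorbed into $C^{2t}$.

By (8), (9) and Lemma 7(a), $\det B_t\ge e^{-C\sqrt t}$. Since $\|B_t\|\le Ct$, it follows that $\lambda_{\min}(B_t)\ge e^{-C\sqrt t}$. (For $\mathcal N=\{0\}$ this is immediate from Lemma 4.) By (17),

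$$\|s_t\|\le e^{C\sqrt t}\sqrt{\delta_t}\le(C\Omega_t/t)^t.$$

The steps are summable, so $w_t$ converges to some $w^*\in W^*$. As $\Omega_t/t$ eventually decreases to zero, for large $t$

$$\|w_t-w^*\|\le\sum_{j\ge t}(C\Omega_t/t)^j\le2(C\Omega_t/t)^t.$$

Enlarging $C$ gives both bounds for all $t\ge2$.

Finally, suppose $w^*$ lies in the relative interior of $W^*$. Each coordinate has a fixed sign on $\mathcal K\supseteq W^*$, so a coordinate that vanishes at $w^*$ vanishes on all of $W^*$. Every minimizer is then supported in $\operatorname{supp}w^*\subseteq I^-$. ∎

## B Proof of Theorem 3

Coordinates are indexed modulo $6$, and $e_j$ denotes the $j$-th unit vector. The construction has a small parameter $\gamma$. Constants in $O(\cdot)$ are independent of both $\gamma$ and $t$.

**The problem.** Let $\nu_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)^T$ and $W=[\nu_0\ \cdots\ \nu_5]$. Then

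$$W\mathbf 1=0,\qquad WW^T=3I,\qquad\nu_j-\nu_{j-1}=\nu_{j+1},\qquad\sum_{i=j}^{j+2}\nu_i\nu_i^T=\tfrac32I.$$

The matrix $\Pi=I-\frac16\mathbf 1\mathbf 1^T-\frac13W^TW$ is an orthogonal projector of rank three. Define

$$Q=\mathbf 1\mathbf 1^T+\gamma\Pi,\qquad\lambda=\sqrt\gamma,\qquad\ell(w)=\tfrac12w^TQw-\lambda\mathbf 1^Tw.$$

Since $\mathbf 1$ lies in the range of $Q$, this is a least squares loss up to a constant. It has rank four, and $\mathcal N=\operatorname{range}W^T$. The objective is

$$f(w)=\tfrac12w^TQw+2\lambda\sum_i\max\{-w_i,0\},$$

whose only minimizer is $w^*=0$.

We run the method with $B_0=\gamma I$. Dividing $f$ and $B_0$ by $\gamma$ leaves the iterates unchanged and gives the statement for $B_0=I$.

**The first iteration.** Fix $\tau$ with $\max\{1,2\beta(1-\sigma)\}<\tau<2(1-\sigma)$. Let $\gamma=6\beta^k/\tau$ for a large integer $k$. Put

$$a=\frac1{\tau-1},\qquad\xi=\tfrac13W^T\big(\nu_2-\tfrac13\nu_3\big),\qquad w_0=\xi-\tfrac a6\mathbf 1.$$

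Then $p_0=(a/\gamma)\mathbf 1$ solves (2), because $w_0+p_0>0$ and $g_0+\gamma p_0=-\lambda\mathbf 1$. Also $\Delta_0=-6a^2/\gamma+O(\lambda)$. For fixed $\tau'$ and $\alpha=\gamma\tau'/6$,

$$f(w_0+\alpha p_0)-f(w_0)-\sigma\alpha\Delta_0=\tfrac12a^2\tau'\big(\tau'-2(1-\sigma)\big)+O(\lambda).$$

For large $k$, the step $\beta^k$ (where $\tau'=\tau$) is accepted and $\beta^{k-1}$ (where $\tau'=\tau/\beta$) is rejected. By convexity all larger steps are rejected too. Since $s_0$ is parallel to $\mathbf 1$ and $y_0=6s_0$, we get

$$w_1=\xi+\tfrac16\mathbf 1,\qquad B_1=Q+\tfrac\gamma3W^TW.$$

**Later iterations.** We have $\mathrm{BFGS}(Q,s,Qs)=Q$. So Lemma 2, with $D=Q$, gives

$$B_t=Q+E_t,\qquad E_t=F_t^TG_t^{-1}F_t,\qquad F_1=W,\qquad G_1=(3/\gamma)I.$$

In particular $B_t\succeq Q$. Hence $f(w_t+p_t)-f(w_t)=\Delta_t+\frac12p_t^TQp_t\le\Delta_t/2$, and $\alpha_t=1$ for all $t\ge1$.

The following rule identifies the next iterate. Suppose that $\|E_t\|=O(\gamma)$ and

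$$E_tw_t=\eta\,(h+O(\gamma)),\qquad0<\eta=O(\gamma),\qquad h=O(1).$$

Suppose also that, for some index $l$, we have $h_l\ge\frac56$ and $h_l-h_i\ge\frac16$ for all $i\ne l$. Then, for small $\gamma$,

$$w_{t+1}=\eta\,(h_l+O(\gamma))\,e_l.\tag{22}$$

To verify this, let $v=e_l\,(E_tw_t)_l/(B_t)_{ll}$ and $\mu=B_tv-E_tw_t$. All entries of $B_t$ are $1+O(\gamma)$. Thus $v_l>0$, $\mu_l=0$, and

$$\mu_i=\eta\,(h_l-h_i+O(\gamma))\in[0,2\lambda]\qquad(i\ne l).$$

Since $g_t+B_t(v-w_t)=\mu-\lambda\mathbf 1$, these are the optimality conditions of (2) at $w_t+p=v$. The solution is unique because $B_t\succ0$.

For $t=1$, take $\eta=\gamma/3$ and $h_i=\nu_i^T(\nu_2-\frac13\nu_3)$. The two largest entries are $h_2=\frac56$ and $h_1=\frac23$. Hence $w_2=\rho_2e_2$ with $0<\rho_2\le\gamma$.

**The induction.** Put $\rho_1=1$. Assume, for some $t\ge2$, that

$$w_j=\rho_je_j,\qquad0<\rho_j\le\gamma\rho_{j-1}\qquad(2\le j\le t).\tag{23}$$

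We prove (23) for $t+1$. All estimates below are derived from (23) with constants independent of $t$, so a single small $\gamma$ works for the whole run.

The normalized steps $\bar s_j=s_j/\mathbf 1^Ts_j$ satisfy $\bar s_1=w_1+O(\gamma)$ and $\bar s_j=e_j+O(\gamma)$ for $2\le j<t$. In both cases $\bar s_j^TQ\bar s_j=1+O(\gamma)$.

By (6), $F_j\bar s_{j-1}=0$, and $F_j$ agrees with $W$ on $\mathcal N$. Setting $Y_j=F_j\Pi$, we obtain

$$F_jv=(W+Y_j)(v-\bar s_{j-1})\qquad\text{whenever }\mathbf 1^Tv=1\text{ and }2\le j\le t.\tag{24}$$

*Step 1: $Y_j=O(\gamma)$ for $j\le t$.* Since $Q\Pi=\gamma\Pi$, (6) gives

$$Y_{j+1}=Y_j-\gamma\,\frac{F_j\bar s_j\bar s_j^T\Pi}{\bar s_j^TQ\bar s_j}.$$

We have $Y_1=0$, and the first two increments are $O(\gamma)$. For $3\le j<t$, (24) gives

$$Y_{j+1}=Y_j-\gamma(W+Y_j)(e_j-e_{j-1})e_j^T\Pi+O\big(\gamma^2(1+\|Y_j\|)\big).\tag{25}$$

Let $S=\sum_ie_{i-1}e_i^T$ be the cyclic shift. It commutes with $\Pi$, and $W\Pi=0$. Summing (25) over six consecutive indices therefore gives

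$$Y_{j+6}=Y_j\big((1-\gamma)I+\gamma S\big)\Pi+O\big(\gamma^2(1+\|Y_j\|)\big).$$

On the range of $\Pi$, the orthogonal matrix $S$ has eigenvalues $-1$ and $e^{\pm2\pi\mathrm i/3}$. Each such eigenvalue $\zeta$ has real part at most $-\frac12$. So for $\gamma\le\frac12$,

$$|1-\gamma+\gamma\zeta|^2\le(1-\gamma)^2-\gamma(1-\gamma)+\gamma^2\le(1-\gamma)^2.$$

For small $\gamma$ it follows that $\|Y_{j+6}\|\le(1-\gamma/2)\|Y_j\|+O(\gamma^2)$. This proves the claim for $j=3,9,15,\dots$, and (25) covers the indices in between.

*Step 2: the matrix $G_t$.* By (24) and Step 1, for $3\le j<t$,

$$r_j=\pm\big(\nu_j-\nu_{j-1}+O(\gamma)\big)=\pm\nu_{j+1}+O(\gamma).$$

The terms with $j\le2$ are $O(1)$. With $\Gamma_t=3/\gamma+t/2$, we get

$$G_t=\frac3\gamma I+\sum_{j=1}^{t-1}r_jr_j^T=\Gamma_tI+O(1+\gamma t)=\Gamma_t\,(I+O(\gamma)).$$

Since $F_t=O(1)$ by (24), it follows that $\|E_t\|=O(\gamma)$ and

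$$(E_tw_t)_i=\frac{\rho_t}{\Gamma_t}\big((F_te_i)^T(F_te_t)+O(\gamma)\big).$$

*Step 3: the next iterate.* If $t=2$, then (24) gives $F_2e_i=\nu_i-\nu_2+\frac13\nu_3+O(\gamma)$. Rule (22) applies with

$$\eta=\frac{\rho_2}{3\Gamma_2},\qquad h_i=\nu_i^T\nu_3-\tfrac16,\qquad l=3.$$

It yields $w_3=\rho_3e_3$ with $0<\rho_3\le\gamma\rho_2$.

If $t\ge3$, then $F_te_i=\nu_i-\nu_{t-1}+O(\gamma)$. Rule (22) applies with

$$\eta=\frac{\rho_t}{\Gamma_t},\qquad h_i=\nu_i^T\nu_{t+1}+\tfrac12,\qquad l=t+1.$$

It yields $w_{t+1}=\rho_{t+1}e_{t+1}$ with

$$\frac{\rho_{t+1}}{\rho_t}=\frac{3+O(\gamma)}{t+6/\gamma}\in(0,\gamma].\tag{26}$$

This completes the induction.

**The rate.** For every $j$ we have $\|U^Te_j\|^2=1-\frac13\|\nu_j\|^2=\frac23$. So $q_t=\rho_{t+1}/\rho_t$, and (26) gives the stated bounds with $T=6/\gamma$. Multiplying the lower bounds gives $\|z_t-z^*\|\ge(c/t)^t$. ∎

## C Proof of Proposition 1

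The CRF loss is nonnegative and infinitely differentiable. Adding a vector of $\mathcal N$ to $w$ shifts all label scores of each instance by a common constant. Hence $\ell(w)=\hat\ell(U^Tw)$ with $\hat\ell(z)=\ell(Uz)$. Moreover,

$$v^T\nabla^2\ell(w)\,v=\sum_{i=1}^N\operatorname{Var}_{y\sim P_w(\cdot\mid x^{(i)})}\langle v,\phi(y,x^{(i)})\rangle,$$

where $P_w(y\mid x)\propto e^{\langle w,\phi(y,x)\rangle}$. Every label has positive probability, so this sum vanishes exactly when $v\in\mathcal N$. Thus $\nabla^2\hat\ell$ is positive definite at every point. ∎
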